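# Testing for strict stationarity in a random coefficient autoregression with unknown deterministics: the exact frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an unknown deterministic component can be before strict stationarity of a first-order Random Coefficient AutoRegression (RCAR) becomes untestable. The errors are i.i.d. and symmetric, moments of some positive order exist, and the log-modulus of the coefficient has finite variance under non-stationarity. The deterministic component is an arbitrary sequence with root mean square $O(a_T)$, plus $O(n_T)$ level shifts of any size, where $a_T,n_T\ge1$ are given and non-decreasing. A rule that almost surely errs only finitely often exists if and only if

$$\limsup_{T\to\infty}\frac1{n_T}\sum_{t=1}^T a_t^{-2}\exp\left(-\lambda a_t^2/t\right)=\infty\quad\text{for every }\lambda>0.$$

Otherwise, no test has worst-case asymptotic power above its size. Without shifts, the critical magnitude is $\sqrt{T\ln\ln T}$. We obtain a second exact frontier, at an exponential scale, when the coefficient is known not to have modulus identically one. For pure level shifts, under further regularity conditions on the unknown error and coefficient laws, the critical fraction of shift dates is exactly $1/2$.

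**Keywords:** Random Coefficient AutoRegression, Stationarity, Trends, Level Shifts, Heavy Tails, Lower Bounds.

**AMS subject classification:** Primary 62M10; secondary 62G10, 60F15.

## 1. Introduction

In this paper, we study the limits of inference on the strict stationarity of $X_t$ when we observe

$$X_t^*=d_t+X_t,\qquad X_t=A_tX_{t-1}+e_t,\qquad A_t=\varphi+b_t,\qquad t\ge1,\tag{1.1}$$

where $d=\{d_t\}$ is an unknown non-random sequence.

Trapani (2019) gave a procedure for (1.1) that allows heavy tails and does not need to know whether the coefficient is random. His Theorem 3 states that it can be applied to the raw data when $d$ is bounded in mean square. His diagnostic cannot go much further: if $X_t$ is bounded white noise and $d_t$ is any positive power of $t$, it decays polynomially, as it does under non-stationarity. For larger trends he assumes a consistent estimator of $d_t$. Such an estimator need not exist. Under a Gaussian random walk, for example, different intercepts give equivalent laws for the whole infinite sample. This leaves open which deterministics can be tolerated by *some* procedure.

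It has long been known that trends and unit roots can be confused (Perron, 1989; Phillips, 1998). Müller (2008) proves an impossibility result of another kind, caused by unrestricted dependence. The closest positive results concern constant coefficients. Cavaliere and Georgiev (2007) allow a number of level shifts that is bounded in probability. Otto (2021) allows $d_t=d(t/T)$ for a piecewise Lipschitz function $d(\cdot)$. Harvey et al. (2025) show that sign-based tests for explosiveness survive shifts under a restriction on their number. Gallagher et al. (2022) estimate a stationary autoregression when shifts affect a vanishing fraction of dates. We know of no necessary and sufficient condition on magnitude and number of shifts jointly, even for the AR(1) model.

We make three contributions. Firstly, Theorem 2 gives such a condition, under assumptions weaker than Trapani's. It admits arbitrary trends of order $o(\sqrt{t\ln\ln t})$, which may be of larger order than a typical random walk. Secondly, Theorem 3 gives the price of not knowing the type of coefficient. Once $|A_t|\equiv1$ is excluded, the same bound applies to the *logarithm* of the trend, and $o(T)$ shifts can be added at no cost. Thirdly, Theorem 4 shows that, under extra regularity, pure level shifts can be tolerated at any fraction of dates below one half, and not at one half. In each case the rule uses the stated bound on $d$, but no knowledge of the laws of $b_t$ and $e_t$.

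Several ideas come from earlier work. Rules that are updated along a sparse sequence of sample sizes go back to Cover (1973) and Dembo and Peres (1994). Corradi (1999) separates $I(0)$ from $I(1)$ through iterated logarithm bounds, and our Lemma 4 builds on the dyadic argument of the Kolmogorov–Erdős integral test. High frequencies of an empirical characteristic function are used against mean shifts by Jin and Cai (2007) and Kotekal and Gao (2024), for independent noise from a known family.

Section 2 contains the main result and Section 3 the other two frontiers. Section 4 concludes. Lemmas and proofs are in Sections 5 and 6.

NOTATION. Positive constants $c,C,\epsilon$ may change from line to line. We write $\Delta x_t=x_t-x_{t-1}$, and $J_T(x)$ is the number of $2\le t\le T$ with $\Delta x_t\ne0$. Also, $\Pi_j=A_1\cdots A_j$, $\Pi_0=1$, and $\mathcal F_t=\sigma(X_0,b_j,e_j:j\le t)$.

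## 2. Testing for strict stationarity

### 2.1 Classification and hypothesis testing framework

Let $\gamma=E\ln|A_0|\in[-\infty,\infty)$. Under Assumption 1 below, the recursion has a causal strictly stationary solution $\bar X_t$ exactly when $\gamma<0$, and then $X_t-\bar X_t\to0$ a.s. (see Aue et al., 2006). The hypotheses are

$$H_0:\gamma<0,\qquad H_A:\gamma\ge0.$$

Let $\mathcal D$ be a set of sequences. Stationarity is **decidable** on $\mathcal D$ if there are non-randomised decisions based on $X_1^*,\dots,X_T^*$ which, for every admissible model and every $d\in\mathcal D$, are a.s. wrong for only finitely many $T$.

Stationarity is **untestable** on $\mathcal D$ if there are two admissible models, model 0 satisfying $H_0$ and model 1 satisfying $H_A$, such that every sequence of tests, randomised or not, obeys

$$\inf_{d\in\mathcal D}\liminf_{T\to\infty}P_{1,d}(\text{reject }H_0)\le\sup_{d\in\mathcal D}\limsup_{T\to\infty}P_{0,d}(\text{reject }H_0).\tag{2.1}$$

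Both $d$ and the models stay fixed as $T$ grows, so (2.1) excludes even pointwise consistency.

### 2.2 Assumptions

**Assumption 1.** *(i) $\{b_t\}$ and $\{e_t\}$ are i.i.d. sequences, and these two sequences and $X_0$ are mutually independent; (ii) $e_0$ is symmetric and not a.s. zero; (iii) $E|b_0|^\nu+E|e_0|^\nu+E|X_0|^\nu<\infty$ for some $\nu>0$; (iv) if $\gamma\ge0$, then $E\ln^2|A_0|<\infty$.*

This is implied by Assumptions 1–3 in Trapani (2019). All the models used in our lower bounds satisfy his Assumptions 1–4, so those bounds also hold in his setting.

Given non-decreasing sequences $a_t\ge1$ and $n_t\ge1$, let $\mathcal D(a,n)$ consist of all $d=r+s$ with

$$\frac1T\sum_{t=1}^Tr_t^2=O(a_T^2),\qquad J_T(s)=O(n_T).\tag{2.2}$$

The implied constants are unknown and may depend on $d$. The dates and sizes of the shifts are unrestricted. Sequences bounded in mean square form $\mathcal D(1,1)$.

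### 2.3 Detecting strict stationarity

Define $M_T(\lambda)=\sum_{t\le T}a_t^{-2}\exp(-\lambda a_t^2/t)$. Roughly, this is the number of shifts that a step function needs in order to stay within a multiple of $a_t$ of a random walk. The relevant condition is

$$\limsup_{T\to\infty}M_T(\lambda)/n_T=\infty\quad\text{for every }\lambda>0.\tag{2.3}$$

Our diagnostic counts sustained movements that are too large to be due to $r$. For $L\in\{8,16,32,\dots\}$ and $k\ge L$, set

$$h_k=La_{2^k},\qquad x_k=\frac{h_k^2}{2^k},\qquad \ell_k=\min\{\lceil h_k^2\rceil,2^{k-3}\},\qquad B_k=\left\lfloor\frac{2^{k-1}}{3\ell_k}\right\rfloor.$$

Place $B_k$ consecutive blocks of the form $(u,u+3\ell_k]$ in $(2^{k-1},2^k]$. A block is *active* if

$$|X_t^*-X_{t-2\ell_k}^*|>h_k$$

for at least $\ell_k/8$ dates $t$ in its last third. Let $K=K(L)$ be the least integer $K\ge L$ for which

$$V_L:=\sum_{k=L}^KB_k\exp(-Lx_k)\ge Ln_{2^K}.\tag{2.4}$$

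Let $U_L$ be the number of active blocks with $L\le k\le K(L)$.

**Theorem 1.** *Under Assumption 1 and (2.3), every $K(L)$ is finite. As $L\to\infty$, almost surely,*

$$U_L/V_L=O(L^{-\epsilon})\quad\text{under }H_0,\text{ for each }d\in\mathcal D(a,n),\tag{2.5}$$

$$\liminf U_L/V_L>0\quad\text{under }H_A,\text{ for each sequence }d.\tag{2.6}$$

No restriction on $d$ is needed in (2.6), because a fixed sequence cannot offset both a movement and its mirror image.

#### 2.3.1 Deciding between $H_0$ and $H_A$

At sample size $T$, take the largest $L$ with $2^{K(L)}\le T$, and choose $H_A$ if and only if $U_L>V_L/\ln L$. Until such an $L$ exists, choose $H_0$. This rule succeeds whenever any procedure can.

**Theorem 2.** *Consider the models satisfying Assumption 1. If (2.3) holds, stationarity is decidable on $\mathcal D(a,n)$ by the rule above. If (2.3) fails, it is untestable on $\mathcal D(a,n)$.*

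**Corollary 1.** *Under Assumption 1:*

*(i) For $n_t\equiv1$, stationarity is decidable if $a_t=o(\sqrt{t\ln\ln t})$, and untestable if $\liminf a_t/\sqrt{t\ln\ln t}>0$.*

*(ii) For $a_t\equiv1$, it is decidable if and only if $\liminf n_t/t=0$.*

*(iii) For $a_t=\sqrt t$, it is decidable if and only if $\liminf n_t/\ln t=0$.*

*(iv) For $a_t=t^{\alpha_1}$ and $n_t=t^{\alpha_2}$ with $\alpha_1,\alpha_2\ge0$, it is decidable if and only if $2\alpha_1+\alpha_2<1$ or $(\alpha_1,\alpha_2)=(1/2,0)$.*

## 3. Discussion and extensions

### 3.1 Excluding coefficients of unit modulus

The lower bound in Theorem 2 comes from the random walk. Suppose now that

$$P(|A_0|=1)<1.\tag{3.1}$$

This holds, for instance, whenever $b_0$ has a density. It still allows the boundary case $\gamma=0$. Put $y_k=2^{-k}\ln^2a_{2^k}$.

**Theorem 3.** *Consider the models satisfying Assumption 1 and (3.1). Stationarity is decidable on $\mathcal D(a,n)$ if*

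$$\sum_{k\ge0:\ \lambda n_{2^k}\le2^k}\exp(-\lambda y_k)=\infty\quad\text{for every }\lambda>0,\tag{3.2}$$

*and untestable otherwise.*

Condition (3.2) holds if $n_t=o(t)$ and $\ln a_t=o(\sqrt{t\ln\ln t})$. It fails if either $n_t/t$ or $\ln a_t/\sqrt{t\ln\ln t}$ has a positive lower limit. Thus, under (3.1), a single rule handles all trends of polynomial growth without detrending.

### 3.2 Pure level shifts

By Corollary 1(ii), shifts at a positive fraction of dates cannot be handled on $\mathcal D(1,n)$. We now remove the term $r$ and fix the fraction, setting

$$\mathcal J(\rho)=\{d:\limsup J_T(d)/T\le\rho\}.$$

**Assumption 2.** *(i) $e_0$ has a bounded density, and its characteristic function $f$ is positive and non-increasing on $[0,\infty)$; (ii) either $A_0=1$ a.s., or both $\operatorname{ess\,sup}A_0\ne1$ and $E|A_0-1|^{-\kappa}<\infty$ for some $\kappa\in(1/2,1]$.*

Part (i) covers normal, Student, Laplace and symmetric stable errors. Part (ii) covers all constant coefficients and all Gaussian ones. Hence every Monte Carlo design in Trapani (2019) is included. We do not claim that Assumption 2 is necessary.

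For $\rho<1/2$, fix $\delta\in(0,1-2\rho)$. Let $Z_t=\Delta X_t^*$, let $w$ be the standard normal law on $\mathbb R^2$, and define

$$\hat\phi_T(u,v)=\frac1{T-2}\sum_{t=3}^T\exp(iuZ_{t-1}+ivZ_t),\qquad G_T=\frac1T\sum_{t=2}^T\frac1{1+Z_t^2},$$

$$Q_T=\int\left[\delta^2|\hat\phi_T(u,v)|-|\hat\phi_T(u,0)\hat\phi_T(0,v)|\right]^+dw.$$

Here $G_T$ applies Trapani's transformation to the differences. It vanishes in every non-stationary case except the random walk, where $Q_T$ vanishes instead.

**Theorem 4.** *Consider the models satisfying Assumptions 1 and 2. If $\rho<1/2$, stationarity is decidable on $\mathcal J(\rho)$ by choosing $H_0$ exactly when $G_TQ_T>1/\ln T$. If $\rho\ge1/2$, it is untestable on $\mathcal J(\rho)$.*

## 4. Conclusions

Boundedness in mean square is far from necessary for deciding strict stationarity. Under Assumption 1, the exact requirement on the classes (2.2) is (2.3), and it relaxes to (3.2) when coefficients of unit modulus are excluded. Our results are asymptotic. The rules serve to show that the frontiers are attained, and we make no claim about their performance in moderate samples.

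## 5. Technical Lemmas

Assumption 1 is in force throughout. We use three standard results.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.4). If the $\zeta_j$ are independent and symmetric and $|c_j|\le1$, then $P(|\sum c_j\zeta_j|>h)\le2P(|\sum\zeta_j|>h)$.
- **Maximal inequality** (Hoeffding, 1963). A centred random walk with steps bounded by $\sigma$ in absolute value satisfies $P(\max_{j\le m}|S_j|>y)\le2\exp(-y^2/(2m\sigma^2))$.
- **Sparre Andersen's theorem** (Feller, 1971, XII.7–8 and XVIII.5). The number $N_m$ of positive terms among the first $m$ partial sums of an i.i.d. sequence satisfies $P(N_m=j)=P(N_j=j)P(N_{m-j}=0)$. For centred steps with finite positive variance, $P(N_m=0)=O(m^{-1/2})$.

**Lemma 1.** *Under $H_0$, there are $\beta\in(0,1]$ and $\varrho\in(0,1)$ such that $E|A_0|^\beta\le\varrho$, $E|\bar X_0|^\beta<\infty$ and $\sup_tE|X_t|^\beta<\infty$.*

*Proof.* By monotone convergence, $(E|A_0|^\beta-1)/\beta\downarrow\gamma<0$ as $\beta\downarrow0$. Fix a sufficiently small $\beta\le\min(\nu,1)$ and iterate $E|X_t|^\beta\le\varrho E|X_{t-1}|^\beta+E|e_0|^\beta$. The same bound applies to the series $\bar X_0\overset d=\sum_{j\ge0}\Pi_je_j$. ∎

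**Lemma 2.** *Let $S_m$ be a random walk whose steps are not a.s. zero. Suppose that the steps are symmetric, or that they have finite variance and non-negative mean. Then $P(S_m>h)\ge c\exp(-Ch^2/m)$ for all $m\ge1$ and $0\le h\le cm$.*

*Proof.* There is $c_0>0$ such that $P(S_m\ge c_0\sqrt m)\ge c_0$ for all $m$. With finite variance, this follows from the central limit theorem and the positive probability of a positive step. In the symmetric case, apply this to the steps set to zero outside a large symmetric interval. Given the truncated steps, the sum of the remainders is non-negative with probability at least $1/2$.

For $h\le c_0m/2$, let $j=\lfloor2h^2/(c_0^2m)\rfloor+1\le m$. Split the steps into $j$ groups, each of size at least $m/(2j)$. With probability at least $c_0^j$, we have $S_m\ge c_0\sqrt{mj/2}>h$. ∎

The next lemma treats all non-stationary regimes at once.

**Lemma 3.** *Under $H_A$, there are $c,C,\ell_0$, depending only on the model, such that the following hold for every sequence $d$, every $u\ge0$ and every $\ell\ge\ell_0$. Let $I=(u+2\ell,u+3\ell]$.*

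*(i) If $0<h\le\ell^{2/3}$, then*

$$P\left(\#\{t\in I:|X_t^*-X_{t-2\ell}^*|>h\}\ge\ell/8\mid\mathcal F_u\right)\ge c\exp(-Ch^2/\ell).$$

*(ii) If (3.1) holds and $0\le\ln h\le\ell^{2/3}$, then*

$$P\left(\#\{t\in I:|\Delta X_t^*|>h\}\ge c\ell\mid\mathcal F_u\right)\ge c\exp(-C\ln^2h/\ell).$$

*Proof.* Let $v=u+2\ell$ and

$$W=\sum_{j=u+\ell+1}^{v}e_jA_{j+1}\cdots A_v\ \overset d=\ \sum_{j=0}^{\ell-1}\Pi_je_j.$$

For $t\in I$, the difference in question has the form $Y_t=\pi_tW+R_t$, where $R_t$ does not involve $e_{u+\ell+1},\dots,e_v$. In (i), $\pi_t=A_{v+1}\cdots A_t$. In (ii), $\pi_t=A_{v+1}\cdots A_{t-1}(A_t-1)$. The variable $W$, the family $\{\pi_t\}$ and $\mathcal F_u$ are independent.

Reversing the signs of those $\ell$ errors preserves the conditional law given $\mathcal F_u$ and replaces $W$ by $-W$. Also, $\max_\pm|R_t\pm\pi_tW|\ge|\pi_tW|$. So, if $m$ dates satisfy $|\pi_tW|>h$, one of the two signs gives $|Y_t|>h$ on at least $m/2$ dates. Hence, for $\eta>0$,

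$$P\left(\#\{t:|Y_t|>h\}\ge\tfrac m2\mid\mathcal F_u\right)\ge\tfrac12P(|W|>h/\eta)\,P\left(\#\{t:|\pi_t|\ge\eta\}\ge m\right).\tag{5.1}$$

By Assumption 1(iv), $\liminf_jP(|\Pi_j|\ge1)\ge1/2$. For large $\ell$, the fraction of $1\le j\le\ell$ with $|\Pi_j|\ge1$ thus has mean at least $9/20$. It is therefore at least $1/4$ with probability at least $1/5$. The same holds for $0\le j<\ell$.

For (i), take $\eta=1$ and $m=\lceil\ell/4\rceil$. The last factor in (5.1) is at least $1/5$. Conditioning on the coefficients and using contraction gives

$$P(|W|>h)\ge\tfrac1{10}P(|e_1+\dots+e_m|>h),$$

and Lemma 2 applies.

For (ii), choose $\eta\in(0,1)$ with $p=P(|A_0-1|\ge\eta)>0$ and $P(|e_0|\ge\eta)>0$. The fraction of dates with $|\pi_t|\ge\eta$ has mean at least $9p/20$. For $m=\lceil p\ell/4\rceil$, the last factor in (5.1) is thus at least $p/5$. By contraction,

$$P(|W|>h/\eta)\ge\tfrac12P(|e_0|\ge\eta)\,P\left(\ln|\Pi_{\ell-1}|>\ln h-2\ln\eta\right).$$

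By (3.1), Lemma 2 applies to the steps $\ln|A_j|$. ∎

The next two lemmas give the lower bounds.

**Lemma 4.** *Let $X_t$ be a random walk with $X_0=0$ and steps uniform on $[-1,1]$. For each $\lambda>0$, there are a constant $R$ and a random sequence $s$ such that, a.s., $|X_t-s_t|\le Ra_t$ for all $t$ and $J_T(s)=O(1+M_T(\lambda))$.*

*Proof.* Let $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:|X_t-X_{\tau_i}|>Ra_t\}$. Set $s_t=X_{\tau_i}$ for $\tau_i\le t<\tau_{i+1}$. Only the bound on $J_T(s)$ needs proof.

Give date $t$ the weight $a_t^{-2}\exp(-\lambda a_t^2/t)\le1$. Cut the dates into consecutive intervals, closing each as soon as its weight reaches 1; there may be a final infinite interval. Each interval has weight at most 2, and at most $1+M_T(\lambda)$ intervals meet $[1,T]$.

Fix a date $\tau$. For each $j\ge0$ such that $\tau+2^j$ lies in the same interval, put $z_j=2^{-j}a_{\tau+2^j}^2$. The dates $\tau+u$ with $2^{j-1}<u\le2^j$ have total weight at least $(2z_j)^{-1}\exp(-2\lambda z_j)$. Therefore

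$$\sum_jz_j^{-1}\exp(-2\lambda z_j)\le4.\tag{5.2}$$

In particular, $z_j\ge z_*$ for some $z_*>0$ depending only on $\lambda$. Choose $R$ so large that

$$2\exp(-R^2z/4)\le\tfrac18z^{-1}\exp(-2\lambda z)\quad\text{for all }z\ge z_*.$$

By the maximal inequality, the probability that $|X_{\tau+u}-X_\tau|>Ra_{\tau+u}$ for some $2^j\le u<2^{j+1}$ is at most $2\exp(-R^2z_j/4)$. By (5.2), these probabilities sum to at most $1/2$.

For $i\ge1$, let $I_i=0$ if $\tau_i$ and $\tau_{i+1}$ are finite and lie in the same interval, and let $I_i=1$ otherwise. The strong Markov property gives $P(I_i=1\mid\mathcal F_{\tau_i})\ge1/2$. By the strong law for bounded martingale differences, $m\le C+3\sum_{i\le m}I_i$ for all $m$, with $C$ random and a.s. finite. Each interval contains at most one $\tau_i$ with $I_i=1$. Hence $J_T(s)\le C+3(1+M_T(\lambda))$. ∎

**Lemma 5.** *Let $X^{(0)}$ and $X^{(1)}$ be admissible models under $H_0$ and $H_A$ respectively. Suppose that, for every $\eta>0$, there are random sequences $d^{(i)}$, a.s. in $\mathcal D$ and independent of $X^{(i)}$, such that the laws of $X^{(0)}+d^{(0)}$ and $X^{(1)}+d^{(1)}$ are within $\eta$ in total variation. Then (2.1) holds. In particular, it holds if the paths of both models lie in $\mathcal D$ a.s.*

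*Proof.* Let $p_{i,T}(d)$ be the rejection probabilities. By Fatou's lemma and its reverse form,

$$E\liminf_Tp_{1,T}(d^{(1)})\le\limsup_TEp_{0,T}(d^{(0)})+\eta\le E\limsup_Tp_{0,T}(d^{(0)})+\eta.$$

Letting $\eta\to0$ gives (2.1). For the last claim, take the two processes independent, and set $d^{(0)}=X^{(1)}$ and $d^{(1)}=X^{(0)}$. ∎

The remaining lemmas are for Theorem 4. Under $H_0$, let $\phi$ be the characteristic function of $(\Delta\bar X_1,\Delta\bar X_2)$. If $A_0=1$ a.s., let $\phi(u,v)=f(u)f(v)$. Define $m_T$ in the same way as $\hat\phi_T$, with $\Delta d_t$ in place of $Z_t$. Let $q_T$ be the integrand of $Q_T$ with $\phi m_T$ in place of $\hat\phi_T$.

**Lemma 6.** *Under $H_0$, or if $A_0=1$ a.s., we have $Q_T=\int q_T\,dw+O(T^{-1/5})$ a.s. for each sequence $d$.*

*Proof.* Put $\zeta_t=\exp(iu\Delta X_{t-1}+iv\Delta X_t)$. Under $H_0$, for $j\le t-2$, restart the recursion at date $j$ from an independent copy of $\bar X_0$. The resulting $\tilde\zeta_t$ is independent of $\mathcal F_j$ and has mean $\phi(u,v)$. Lemma 1 and $|\exp(ix)-\exp(iy)|\le2|x-y|^\beta$ give

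$$\left|E(\zeta_t-\phi)\overline{(\zeta_j-\phi)}\right|\le2E|\zeta_t-\tilde\zeta_t|\le C(1+|u|+|v|)\varrho^{t-j}.$$

For a random walk, the left-hand side is zero. In both cases, $\varepsilon_T=|\hat\phi_T-\phi m_T|$ satisfies $E\varepsilon_T^2(u,v)\le C(1+|u|+|v|)/T$.

The error in the lemma is at most $\int[\varepsilon_T(u,v)+\varepsilon_T(u,0)+\varepsilon_T(0,v)]\,dw$. This exceeds $T^{-1/5}$ with probability $O(T^{-3/5})$, which is summable along the squares. Between consecutive squares, $\hat\phi_T$ and $m_T$ change uniformly by $O(T^{-1/2})$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 7.** *Under Assumption 2 and $H_0$, there is $(u_0,v_0)\in\mathbb R^2$ such that*

$$\frac{\phi(xu_0,xv_0)}{\phi(xu_0,0)\,\phi(0,xv_0)}\to\infty\quad\text{as }x\to\infty,$$

*and the denominator is positive.*

*Proof.* The characteristic function of $\bar X_0$ is $g(y)=E\prod_{j\ge0}f(\Pi_jy)$. It is even and non-increasing on $[0,\infty)$, with $0\le g\le f$. It is positive, because $g(y)=E[g(\Pi_my)\prod_{j<m}f(\Pi_jy)]$ and $\Pi_m\to0$ a.s.

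A non-negative characteristic function of a bounded density is integrable. Monotonicity then gives $f(y)\le C/|y|$, so that

$$0<\chi(y):=Eg((A_0-1)y)\le C|y|^{-\kappa}.\tag{5.3}$$

With $z=u+(A_2-1)v$, we have $u\Delta\bar X_1+v\Delta\bar X_2=ve_2+ze_1+(A_1z-u)\bar X_0$. Hence

$$\frac{\phi(u,v)}{\phi(u,0)\phi(0,v)}=\frac{E[f(z)g(A_1z-u)]}{f(u)\chi(u)\chi(v)}.\tag{5.4}$$

*Case $\operatorname{ess\,sup}A_0>1$.* Choose $\eta,R>0$ such that the event $\mathcal E=\{A_1,A_2\in[1+\eta,R]\}$ has positive probability. On $\mathcal E$, the variable $\Lambda=(1-A_1)/(A_1(A_2-1))$ lies in a compact interval excluding zero. Bisect this interval repeatedly, keeping a closed half of larger mass. This gives $v_0\ne0$ such that $P(\mathcal E,\ |\Lambda-v_0|\le y)\ge cy$ for all small $y>0$.

Take $(u,v)=(x,xv_0)$, so that $A_1z-u=xA_1(A_2-1)(v_0-\Lambda)$. For large $x$, with probability at least $c/x$, the event $\mathcal E$ occurs and $|A_1z-u|\le1$. In that case $|z|\le(x+1)/(1+\eta)\le x$. The numerator of (5.4) is thus at least $cf(x)g(1)/x$. By (5.3), the ratio is at least $cx^{2\kappa-1}$, which diverges.

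*Case $\operatorname{ess\,sup}A_0<1$.* Put $D_j=1-A_j$ and $u_0=\operatorname{ess\,inf}D_j>0$. Take $(u,v)=(xu_0,x)$. Then $z=-(D_2-u_0)x$ and $A_1z-u=D_1|z|-D_2x$.

The independent events $\mathcal E_1=\{D_1\le2u_0\}$ and $\mathcal E_2=\{D_2\le u_0+\min(u_0,1)\}$ have positive probability. On their intersection, $|z|\le u$ and $D_1|z|\le2D_2x$, so $|A_1z-u|\le D_2x$. The numerator of (5.4) is therefore at least

$$f(u)P(\mathcal E_1)E[g(D_2x)1_{\mathcal E_2}]\ge f(u)P(\mathcal E_1)P(\mathcal E_2)\chi(x).$$

The last step uses that two non-increasing functions of $D_2$ are non-negatively correlated. The ratio is at least $c/\chi(xu_0)$, which diverges. ∎

**Lemma 8.** *Under Assumption 2 and $H_A$, if $P(A_0=1)<1$, then $G_T=O(T^{-1/17})$ a.s. for each sequence $d$.*

*Proof.* Let $m=t^{1/4}$, with $t$ large. Apply Sparre Andersen's theorem to the steps $\ln|A_j|-\gamma$. Except with probability $O(t^{-1/4})$, at least $m$ of the products $A_{t-1}\cdots A_{t-j}$, $1\le j\le t-2$, have modulus at least one. This is trivial if $|A_0|$ is constant. Conditioning on the coefficients gives

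$$|E\exp(iuZ_t)|\le E\left[f((A_0-1)u)^m\right]+Ct^{-1/4}.$$

Since $f(y)\le\exp(-c\min(y^2,1))$, we have $f(y)^m\le\exp(-cm)+C(my^2)^{-1/4}$. Now use $E|A_0-1|^{-1/2}<\infty$ and

$$\frac1{1+z^2}=\frac12\int\exp(iuz-|u|)\,du.$$

These give $E(1+Z_t^2)^{-1}\le Ct^{-1/16}$, so $EG_T\le CT^{-1/16}$. Markov's inequality and the Borel–Cantelli lemma prove the claim along powers of two. Monotonicity of $TG_T$ extends it to all $T$. ∎

## 6. Proofs

**Proof of Theorem 1.** The definitions give

$$\frac1{24x_k}\le\frac{2^k}{12\ell_k}\le B_k\le\max\{1,1/x_k\},\qquad\frac{h_k^2}{\ell_k}\le1+8x_k.\tag{6.1}$$

The dates $2^k\le t<2^{k+1}$ contribute at most $L^2x_k^{-1}\exp(-Lx_k)$ to $M_T(2L^3)$. So, for any $K\ge L$ and $2^K\le T<2^{K+1}$,

$$\frac{M_T(2L^3)}{n_T}\le2^L+\frac{24L^2}{n_{2^K}}\sum_{k=L}^KB_k\exp(-Lx_k).$$

Thus (2.3) implies $K(L)<\infty$. Note also that $V_L\ge L$.

Consider (2.5), and write $d=r+s$ as in (2.2). An active block has at least one of the following properties:

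(a) it contains a jump of $s$;

(b) it contains at least $\ell_k/16$ dates with $|r_t|>h_k/4$;

(c) it contains at least $\ell_k/16$ dates with $|X_t|>h_k/4$.

By (2.4), at most $Cn_{2^K}\le CV_L/L$ blocks have property (a).

At most $C2^k/L^2$ dates $t\le2^k$ satisfy $|r_t|>h_k/4$. By (6.1), at most $CB_k/L^2$ blocks with index $k$ have property (b). If $x_k>1/L$, then $B_k\le L$, so for large $L$ there is no such block. If $x_k\le1/L$, then $B_k\le3B_k\exp(-Lx_k)$. In total, at most $CV_L/L^2$ blocks have property (b).

By Lemma 1 and Markov's inequality, a block has property (c) with probability at most $Ch_k^{-\beta}$. Splitting the indices in the same way, the expected number of these blocks is at most

$$CL^{-\beta}V_L+CL\sum_{k\ge L}(L2^{-k})^{\beta/2}\le CL^{-\beta}V_L.$$

Their number therefore exceeds $L^{-\beta/2}V_L$ with probability $O(L^{-\beta/2})$. This is summable over powers of two, which proves (2.5).

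Now consider (2.6). Indices with $x_k>k$ have $B_k=1$ and contribute at most $1\le V_L/2$ to $V_L$. For all other indices and large $L$, we have $\ell_k\ge\ell_0$ and $h_k\le\ell_k^{2/3}$. By Lemma 3(i) and (6.1), each corresponding block is active with conditional probability, given the past, at least

$$c\exp(-Cx_k)\ge c\exp(-Lx_k).$$

Let $\mu_L\ge cV_L/2$ be the sum of these lower bounds over the blocks. Successive conditioning gives $E\exp(-U_L)\le\exp(-\mu_L/2)$. Hence

$$P(U_L\le\mu_L/4)\le\exp(-\mu_L/4)\le\exp(-cL/8),$$

and the Borel–Cantelli lemma gives (2.6). ∎

**Proof of Theorem 2.** If (2.3) holds, the value of $L$ used at sample size $T$ tends to infinity, and Theorem 1 applies.

If (2.3) fails, then $M_T(\lambda)=O(n_T)$ for some $\lambda$. By Lemma 4, the paths of the random walk with uniform steps lie in $\mathcal D(a,n)$ a.s. So do the paths of any model with $|A_0|\le1/2$, uniform errors and $X_0=0$, since they are bounded. Lemma 5 gives (2.1). ∎

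**Proof of Corollary 1.** For $a_t=t^{\alpha_1}$, the sum $M_T(\lambda)$ has exact order $T^{1-2\alpha_1}$, $\ln T$ or $1$, according as $\alpha_1$ is below, equal to or above $1/2$. This gives (ii)–(iv).

If $a_t^2=o(t\ln\ln t)$, the summands eventually exceed $1/(t\ln t)$, whatever $\lambda$ is. If $a_t^2\ge ct\ln\ln t$ eventually, they are $O(1/(t\ln^2t))$ for $\lambda=2/c$. This gives (i). ∎

**Proof of Theorem 3.** Suppose that (3.2) holds. Indices with $y_k>k$ make a finite contribution to the series. So, for each integer $L\ge3$, there is a finite set $\mathcal K_L$ of indices $k\ge L$ with

$$Ln_{2^k}\le2^k,\qquad y_k\le k,\qquad\sum_{k\in\mathcal K_L}\exp(-Ly_k)\ge L.$$

Let $F_k$ be the fraction of dates in $(2^{k-1},2^k]$ with $|\Delta X_t^*|>2^ka_{2^k}$. At sample size $T$, take the largest $L$ with $2^{\max\mathcal K_L}\le T$. Choose $H_A$ exactly when $\max_{k\in\mathcal K_L}F_k>L^{-1/2}$.

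Under $H_0$, (2.2) gives $|\Delta r_t|\le C2^{k/2}a_{2^k}\le2^{k-1}a_{2^k}$ for $t\le2^k$ and large $k$. By Lemma 1, the fraction of dates in $(2^{k-1},2^k]$ with $|\Delta X_t|>2^{k-1}$ has mean $O(2^{-k\beta})$. It is thus a.s. below $1/k$ eventually. Therefore $F_k\le Cn_{2^k}2^{-k}+1/k\le C/L$ on $\mathcal K_L$ for large $L$, and the rule eventually chooses $H_0$.

Under $H_A$, apply Lemma 3(ii) with $u=2^{k-1}$, $\ell=2^{k-3}$ and $h=2^ka_{2^k}$. For large $L$ and $k\in\mathcal K_L$, we have $\ln h\le\ell^{2/3}$ and $\ln^2h/\ell\le C+16y_k$. Thus

$$P(F_k\ge c\mid\mathcal F_{2^{k-1}})\ge c\exp(-Ly_k).$$

Consequently $P(\max_{k\in\mathcal K_L}F_k<c)\le\exp(-cL)$, which is summable. The rule eventually chooses $H_A$.

Conversely, suppose that the series in (3.2) converges for some $\lambda$. Call $k$ *sparse* if $\lambda n_{2^k}\le2^k$. Let $\sigma=1/(8\sqrt\lambda)$, $\varphi=\cosh\sigma$, and $b_t=\pm\sinh\sigma$ with equal probabilities. Take errors uniform on $[-1,1]$ and $X_0=0$. Then $S_j=\ln\Pi_j$ has steps $\pm\sigma$, so $\gamma=0$ and (3.1) holds. Moreover,

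$$|X_t|\le t\exp\left(2\max_{j\le t}|S_j|\right),\qquad P\left(\max_{j\le2^{k+1}}|S_j|>\tfrac14\ln a_{2^k}\right)\le2\exp(-\lambda y_k).$$

Convergence of the series forces $y_k\ge1$, and hence $2^{k+1}\le a_{2^k}^{1/2}$, for all large sparse $k$. By the Borel–Cantelli lemma, a.s. $|X_t|\le a_t$ on $[2^k,2^{k+1})$ for all large sparse $k$.

Set $(r_t,s_t)=(X_t,0)$ on the ranges $[2^k,2^{k+1})$ with $k$ sparse, and $(r_t,s_t)=(0,X_t)$ elsewhere. Let $k$ be the largest non-sparse index with $2^k\le T$. Then $J_T(s)\le2^{k+1}\le2\lambda n_T$; if there is no such index, $J_T(s)=0$. So the paths of $X$ lie in $\mathcal D(a,n)$ a.s. Lemma 5, with the stationary model from the proof of Theorem 2, gives (2.1). ∎

**Proof of Theorem 4.** Let $\rho<1/2$, and take $T$ so large that $1-2J_T(d)/(T-2)\ge\delta$. Then $m_T$ is the characteristic function of a law $\mu_T$ on $\mathbb R^2$ with mass at least $\delta$ at the origin. Also, $|m_T(u,0)|\ge\delta$ and $|m_T(0,v)|\ge\delta$ for all $u,v$.

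If $A_0=1$ a.s., then $\phi$ factorises and $q_T\equiv0$. By Lemma 6, $Q_T=O(T^{-1/5})$. Lemma 8 covers the rest of $H_A$. Since $G_T,Q_T\le1$, we have $G_TQ_T=O(T^{-1/17})$ a.s. under $H_A$.

Under $H_0$, the ergodic theorem gives a $C$ such that $|\Delta X_t|\le C$ on a limiting fraction of dates above $3/4$. As $\Delta d_t=0$ on more than half of the dates, $\liminf G_T>0$ a.s.

To bound $Q_T$, let $N=\lceil2/\delta\rceil$. For every $\omega\in\mathbb R^2$,

$$\delta\le\int\Big|\frac1N\sum_{j=1}^N\exp(ij\,\omega\cdot y)\Big|^2d\mu_T(y)\le\frac1N+\max_{1\le j\le N}|m_T(j\omega)|.$$

Thus the shifts cannot suppress all of the frequencies $\omega,\dots,N\omega$: at one of them, $|m_T|\ge\delta/2$. Define

$$\Gamma(u,v)=\tfrac12\delta^3\phi(u,v)-\phi(u,0)\phi(0,v).$$

By Lemma 7 and continuity, there are $c>0$ and a ball $\mathcal B$, neither depending on $T$, such that $\Gamma(j\omega)\ge c$ for all $\omega\in\mathcal B$ and $1\le j\le N$. Since $|m_T|\le1$, it follows that $\sum_{j\le N}q_T(j\omega)\ge c$ on $\mathcal B$. Integrate over $\mathcal B$, and note that the density of $w$ is bounded below on $\bigcup_{j\le N}j\mathcal B$. This gives $\liminf\int q_T\,dw>0$. By Lemma 6, $\liminf Q_T>0$ a.s., which proves decidability.

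Finally, let $\rho\ge1/2$. Take $X^{(0)}$ i.i.d. $N(0,1)$, and let $X^{(1)}$ be a random walk started at zero with $N(0,2)$ steps. Both satisfy Assumption 2. In both models, the differences at even dates are i.i.d. $N(0,2)$.

Write $\Delta x_1=x_1$, so that a sequence is determined by its differences. Let $\Delta d_t=0$ for even $t$. For odd $t$, let the $\Delta d_t$ be uniform on $[0,Rt^2]$, independent of each other and of $X^{(i)}$. Then $d\in\mathcal J(1/2)$. Given $X^{(i)}$, replacing $\Delta d_t+\Delta X_t^{(i)}$ by $\Delta d_t$ at all odd dates changes the law by at most

$$\sum_{t\text{ odd}}\frac{|\Delta X_t^{(i)}|}{Rt^2}$$

in total variation. This bound has expectation at most $C/R$. After the replacement, the two laws coincide. As $R$ is arbitrary, Lemma 5 gives (2.1). ∎
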